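\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[square,comma,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand\cost{\mathit{cost}}

\title{Bounding the Regret of Incremental Data Allocation\\
via Three Points on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sub-linear regret theorem of Sabharwal,
Samulowitz, and Tesauro for DAUB*, an idealized strategy that selects a
learner by extrapolating learning curves along straight lines. The proof
evaluates one such line at three points. Its only analytic ingredient is
that a bounded monotone sequence converges. It needs no estimate on the
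decay of derivatives, and it dispenses with the original hypothesis on the
final slopes of the curves.

We also make two necessary corrections to the printed statement. The optimal
learner's curve must be well-behaved, as the original proof already assumes.
The constant in the cost of the selected learner holds when the dataset size
lies on the algorithm's geometric schedule, but in general it must be
increased by exactly one.
\end{abstract}

\section{Introduction}

Suppose a practitioner has $M$ learners and $N$ training examples, and wants
a learner that will be nearly the most accurate after training on all the
examples. Training every candidate in full is wasteful, while ranking the
candidates on a small sample penalizes those that start slowly. The DAUB
strategy (Data Allocation using Upper Bounds) of \citet{daub} extends each
observed learning curve to $N$ along a straight line, and gives more data to
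the learner with the best projection. Their main result
\cite[Theorem~3]{daub} concerns a noise-free version, DAUB*. It says that the
effort spent on clearly suboptimal learners is a vanishing fraction of the
cost of training them in full.

The original proof goes through five lemmas, a proposition, and two
intermediate theorems. It shows that the projections decrease with the
sample size, and bounds each allocation by the size at which the projection
falls below the target accuracy. It bounds that threshold by a second one,
at which the derivative of the curve becomes small. It then argues that the
derivative is $o(1/n)$, and inverts this estimate to show that the second
threshold is $o(N)$.

This paper makes three contributions. First, we replace that whole chain by
one linear interpolation. We use no monotonicity of the projections, neither
threshold, no decay estimate, and no inversion. Second, the new argument
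needs no hypothesis on the slope of a curve at $N$. Third, we account for
rounding and for the truncated last allocation, which gives the sharp
constant in the cost of the selected learner.

The closest earlier work is \cite{daub} itself, and we know of no other proof
of its theorem. We keep three of its ideas: bounding a curve by its
extrapolating line, summing costs as a geometric series, and comparing the
chosen learner's upper bound with that of the optimal learner. The last is
the standard step in the analysis of optimistic bandit algorithms
\cite{ucb}. The $o(1/n)$ estimate in \cite{daub} is a classical theorem of
\citet{olivier} on series with decreasing terms \cite[cf.][]{faisant}. We do
not use that theorem. However, extending a line \emph{backward}, as we do, is
a geometric form of the inequality $(n-m)t_n\le t_{m+1}+\dots+t_n$ for
decreasing $t_k$, on which its textbook proof rests.

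Also related are improving, or rising, bandits, whose rewards are increasing
and concave. \citet{heidari} obtain sub-linear policy regret in this model,
and \citet{li} eliminate arms by linear extrapolation. Both bounds depend on
the time needed to distinguish the optimal arm from the others.
\citet{metelli} analyze optimistic extrapolation through sums of powers of
the increments. \citet{mussi} study best-arm identification through
thresholds on the increments, much like the second threshold above. These
results concern other algorithms and objectives. Finally, \citet{lccv} use
linear extrapolation of learning curves to prune candidates during
cross-validation.

\section{The Data Allocation Setting}

We recall the model of \cite{daub}. There are learners $C_1,\dots,C_M$.
Training $C_i$ on $n$ examples has expected cost $c_i(n)>0$, expected
validation accuracy $f_i(n)\in[0,1]$, and training accuracy $f^T_i(n)$. The
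model assumes that cost grows at least linearly, and that training accuracy
is an upper bound on final validation accuracy. Thus, for $n\le N$,
\begin{equation}\label{eq:model}
  c_i(n)\le \frac{n}{N}\,c_i(N)
  \qquad\text{and}\qquad
  f^T_i(n)\ge f_i(N).
\end{equation}

An \emph{allocation} $(i,n)$ trains $C_i$ on $n$ examples. For a sequence $S$
of allocations, $S_i$ is the subsequence involving $C_i$, and
$\cost(S_i)=\sum_{(i,n)\in S_i}c_i(n)$.

\begin{definition}
Let $\Delta\in(0,1]$, and let $i^*$ maximize $f_i(N)$. The
\emph{$(N,\Delta)$-suboptimal} learners are those indexed by
\[
  J=\{\,j \mid f_j(N)+\Delta\le f_{i^*}(N)\,\},
\]
and the others are \emph{$(N,\Delta)$-optimal}. The
\emph{$(N,\Delta)$-regret} of $S$ is $\sum_{j\in J}\cost(S_j)$.
\end{definition}

\begin{definition}
Fix a step $s\in\mathbb{N}^+$, and put $f'_i(n)=(f_i(n)-f_i(n-s))/s$ for
$n>s$. We call $f_i$ \emph{well-behaved} when $f_i$ never decreases and
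$f'_i$ never increases.
\end{definition}

As in the asymptotic analysis of \cite{daub}, the $M$ functions $f_i$ and the
$M$ functions $c_i$ are defined on all positive integers. They stay fixed as
$N\to\infty$, along with all parameters. The index $i^*$ and the set $J$ may
change with $N$.

\section{The DAUB* Algorithm}

Given $r>1$ and $b\in\mathbb{N}^+$, define the \emph{schedule} $a_0=b$,
$a_{k+1}=\lceil ra_k\rceil$.\footnote{The first three sizes are written as
$b,br,br^2$ in \cite{daub}. This agrees with our schedule whenever those
numbers are integers.} We take $s<a_2\le N$, so that the steps below are
defined. At sample size $n$, the \emph{line} of $C_i$ and its
\emph{projected upper bound} are
\[
  \ell_{i,n}(x)=f_i(n)+(x-n)f'_i(n),
  \qquad
  u_i(n)=\min\{f^T_i(n),\ \ell_{i,n}(N)\}.
\]
DAUB* proceeds as follows, breaking ties arbitrarily.
\begin{enumerate}
\item Train every $C_i$ on $a_0$, $a_1$, and $a_2$ examples, and set
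  $n_i\leftarrow a_2$.
\item While every $n_i$ is below $N$, choose $j$ maximizing $u_j(n_j)$, set
  $n_j\leftarrow\min\{\lceil rn_j\rceil,N\}$, and train $C_j$ on $n_j$
  examples.
\item Output the allocation sequence $S$ and a learner $C_{\tilde i}$ with
  $n_{\tilde i}=N$.
\end{enumerate}

\subsection{A Short Analysis of DAUB*}

We follow a single quantity for each learner: the size $p_i$ of its
\emph{next-to-last} allocation. This is the largest size at which DAUB*
still decided to give $C_i$ more data.\footnote{Complete proofs appear in the
Appendix. They rely on no result of the cited papers.}

\subsubsection{Reading a Line at Three Points}

Choose a point $m$ beyond which the relevant curves gain little, say at most
$\varepsilon$. Every line of such a curve stays at or above
$f_i(N)-\varepsilon$ on all of $[m,N]$, wherever the line was drawn
(cf.~Lemma~\ref{lem:line} in the Appendix).

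Now suppose a suboptimal $C_j$ is chosen at a size $p>m$, and measure the
height of its line from the level $f_j(N)-\varepsilon$. At $m$ the height is
at least $0$. At $N$ it is at least $\Delta$, because $C_j$ was preferred to
the optimal learner. At $p$, where the line meets the curve, it is at most
$\varepsilon$. So $p$ lies at most a fraction $\varepsilon/\Delta$ of the way
from $m$ to $N$:

\begin{theorem}\label{thm:alloc}
Suppose $f_i$ is well-behaved for all $i\in J\cup\{i^*\}$. Let $m$ be an
integer with $a_2\le m\le N$, and let
$\varepsilon=\max_{i\in J\cup\{i^*\}}\bigl(f_i(N)-f_i(m-s)\bigr)$. Then
\[
  \frac{p_j}{N}\le\frac{m}{N}+\frac{\varepsilon}{\Delta}
  \qquad\text{for all } j\in J.
\]
\end{theorem}

\subsubsection{From Allocations to Regret}

With $m=\lceil\sqrt N\rceil$, both terms on the right tend to zero, the
second because the curves converge. Summing costs along the schedule then
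gives the main theorem.

\begin{theorem}[Sub-Linear Regret]\label{thm:main}
Suppose $f_i$ is well-behaved for all $i\in J\cup\{i^*\}$, and let DAUB*
output $S$ and $C_{\tilde i}$. Then:
\begin{enumerate}
\item $\cost(S_{\tilde i})\le\frac{r}{r-1}\,c_{\tilde i}(N)$ when $N$ is on
  the schedule, and
  $\cost(S_{\tilde i})\le\bigl(1+\frac{r}{r-1}\bigr)c_{\tilde i}(N)$ for
  every $N$;
\item the $(N,\Delta)$-regret is $o\bigl(\sum_{j\in J}c_j(N)\bigr)$ as
  $N\to\infty$;
\item the $(N,\Delta)$-regret is $o(M\cdot\cost(S_{\tilde i}))$, provided
  that $c_j(n)=O(c_{\tilde i}(n))$ for each $j\in J$; and
\item $C_{\tilde i}$ is $(N,\Delta)$-optimal for all sufficiently large $N$.
\end{enumerate}
\end{theorem}

Items 1--3 are the conclusions of \cite[Theorem~3]{daub}, obtained here
without its hypothesis that $f'_j(N)\le\Delta/N$ for $j\in J$.

\begin{remark}\label{rem:corrections}
Our statement corrects the printed one in two places. First, the printed
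theorem lists well-behavedness only for $j\in J$. It is also needed for
$i^*$. The surrounding text of \cite{daub} assumes it for every learner, and
the proof uses it for $i^*$ through \cite[Theorem~2]{daub}. Second, the
printed theorem claims the constant $\frac{r}{r-1}$ for every $N$. Its proof
treats the allocation sizes as an exact geometric progression, which for
$C_{\tilde i}$ requires $N$ to be on the schedule. Otherwise the claim can
fail. With $r=2$, $b=1$, $N=5$, and $c_{\tilde i}(n)=n$, the cost is
$1+2+4+5=12$, whereas the claimed bound is $10$.
\end{remark}

\subsubsection{Tightness of the Statement}

Both corrections are forced, as is the convention that the curves stay fixed
while $N$ grows. The examples showing this play no part in the proof of
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:tight}
Even under the extra hypothesis that $f'_j(N)\le\Delta/N$ for all $j\in J$:
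\begin{enumerate}
\item[(a)] for any $r$ and $b$, the constant $1+\frac{r}{r-1}$ in item 1
  cannot be lowered;
\item[(b)] item 2 can fail if $f_{i^*}$ is not well-behaved; and
\item[(c)] item 2 can fail for well-behaved curves that depend on $N$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

DAUB* has sub-linear regret for a geometric reason. When $N$ is large, a
well-behaved curve is almost flat on nearly all of $[1,N]$. A line that
supports the curve and overshoots it by about $\Delta$ at $N$ must therefore
touch it near the left end of this interval. The argument uses only three
approximate values of the line, so it may be a useful starting point for
analyzing DAUB with noisy accuracy estimates. That question was raised in
\cite{daub} and is not addressed here.

\appendix

\section{Appendix: Proof of the Regret Bound}

\begin{lemma}\label{lem:line}
If $f_i$ is well-behaved and $m,n>s$ are integers, then
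$\ell_{i,n}(x)\ge f_i(m-s)$ for all $x\ge m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Take the integer $y\in(m-s,m]$ with $y\equiv n\pmod s$, and walk from $n$ to
$y$ in steps of length $s$. Since $f'_i$ is non-increasing, each step to the
right raises $f_i$ by at most $sf'_i(n)$, and each step to the left lowers it
by at least $sf'_i(n)$. Hence $f_i(y)\le\ell_{i,n}(y)$. Both $f_i$ and
$\ell_{i,n}$ are non-decreasing, so
$f_i(m-s)\le f_i(y)\le\ell_{i,n}(y)\le\ell_{i,n}(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alloc}]
Write $p=p_j$. We may assume $p>m$, so that $a_2\le m<p<N$. Then $C_j$ was
chosen in Step~2 at size $p$. If $C_{i^*}$ had size $n$ at that moment,
Lemma~\ref{lem:line} and \eqref{eq:model} give
\[
  \ell_{j,p}(N)\ \ge\ u_j(p)\ \ge\ u_{i^*}(n)\ \ge\ f_{i^*}(N)-\varepsilon
  \ \ge\ f_j(N)-\varepsilon+\Delta .
\]
Lemma~\ref{lem:line} also gives $\ell_{j,p}(m)\ge f_j(N)-\varepsilon$.
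Interpolating linearly between $m$ and $N$,
\[
  f_j(N)\ \ge\ f_j(p)\ =\ \ell_{j,p}(p)
  \ \ge\ f_j(N)-\varepsilon+\frac{p-m}{N-m}\,\Delta .
\]
Thus $p-m\le N\varepsilon/\Delta$.\footnote{A variant mentioned in
\cite{daub} forces each $u_i$ to be non-increasing. Replacing $u_i$ by its
running minimum preserves every inequality in this proof, so that variant is
covered too.}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last allocation to $C_i$ has size $q_i=\min\{\lceil rp_i\rceil,N\}$. The
earlier sizes, read backward, are at most $p_i,\ p_i/r,\ p_i/r^2,\dots$. By
\eqref{eq:model},
\begin{equation}\label{eq:cost}
  \cost(S_i)\le
  \Bigl(\frac{q_i}{N}+\frac{r}{r-1}\cdot\frac{p_i}{N}\Bigr)c_i(N).
\end{equation}
For $i=\tilde i$ we have $p_i<q_i=N$, and $p_i\le N/r$ when $N$ is on the
schedule. This proves item 1.

For large $N$, apply Theorem~\ref{thm:alloc} with $m=\lceil\sqrt N\rceil$.
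Each of the finitely many well-behaved $f_i$ is bounded and monotone, hence
convergent, so $\varepsilon\to0$. Therefore $p_j/N$ and
$q_j/N\le(rp_j+1)/N$ tend to $0$, uniformly over $j\in J$. Summing
\eqref{eq:cost} over $J$ proves item 2. Since $q_{\tilde i}/N=1$, item 4
follows as well.

There are only finitely many pairs of learners, so the hypothesis of item 3
gives one constant $K$, independent of $N$, with
$c_j(N)\le Kc_{\tilde i}(N)$ for all $j\in J$. Then
$\sum_{j\in J}c_j(N)\le KM\cdot\cost(S_{\tilde i})$, and item 3 follows from
item 2.
\end{proof}

\section{Examples for Tightness}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Throughout, take $c_i(n)=n$ and $f^T_i\equiv1$, so that \eqref{eq:model}
holds.

(a) Use one learner with constant accuracy, and let $N=a_k+1$ with $k\ge2$.
Its cost is $N+A$, where $A=a_0+\dots+a_k$. Summing $a_{t+1}\le ra_t+1$ over
$0\le t<k$ gives $(r-1)A\ge ra_k-k-b$. Since $a_k\ge r^k$, we obtain
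$\liminf_{k\to\infty}(N+A)/N\ge1+\frac{r}{r-1}$.

(b) Let $\Delta=1/2$ and $f_1\equiv1/2$. Let $f_2(n)$ be $0$ for $n\le a_2$
and $1$ for $n>a_2$. For $N>a_2$ we have $J=\{1\}$, and $f_1$ is well-behaved
with $f'_1(N)=0$. Since $u_1\equiv1/2$ and $u_2(a_2)=0$, DAUB* always chooses
$C_1$. The regret is therefore at least $c_1(N)$.

(c) Let $\Delta=1/4$, $f_1(n)=\min\{n/N,1/2\}$, and $f_2\equiv3/4$, with
$N\ge2a_2$. Both curves are well-behaved, $J=\{1\}$, and $f'_1(N)=0$. We have
$u_2\equiv3/4$, while $u_1(n)=1$ for $a_2\le n\le N/2$. So DAUB* chooses
$C_1$ until its size exceeds $N/2$, and the regret exceeds $c_1(N)/2$.
\end{proof}

\end{document}
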